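# Optimal Order of Accuracy for Low-Rank Over-the-Air Aggregation near Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Riemannian low-rank federated learning, the server needs the best rank-$R$ approximation of the mean of $K$ local $M\times N$ models of rank $R$. We determine how accurately it can be computed in $r$ rounds over a Gaussian multiple-access channel with feedback, when the local models lie within distance $\delta$ of a known rank-$R$ model. The dimensions, the number of rounds, the known model and the peak power are fixed, $\delta$ is small, and $K$ is arbitrary. Encoders may be nonlinear, randomized and device dependent. We show that the minimax error is of order $\delta^{2r+1}+\delta/K$ for every budget from $rR(M+N)$ to $MN-1$ channel uses, and of order $\delta/K$ at $MN$ uses. For large square models with distinct nonzero singular values, we also find the trade-off at smaller budgets: error $O(\delta^{2j+1}+\delta/K)$ in $r\ge j$ rounds costs $\big(2R+(j-1)\lceil 2R/(r-j+1)\rceil\big)N-O(\sqrt N)$ channel uses. A Krylov iteration with a suitable block size attains these bounds.

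## I. Introduction

The uplink is the main bottleneck of wireless federated learning (FL). Low-rank compression shortens each message, and over-the-air (OTA) aggregation lets all devices transmit at once. The two techniques conflict because the channel adds its inputs, while a sum of rank-$R$ matrices usually has larger rank.

Xue and Lau [1] addressed this conflict with FedRLR. Their local models stay on the fixed-rank manifold, a penalty draws them toward the global model, and the server projects their mean onto the manifold. The devices send randomly precoded factors in $R(M+N)$ channel uses, so that the cross terms cancel in expectation. The penalty makes the local models close, but the transmission does not exploit this. We ask how fast the error of the server step can vanish as the devices approach consensus.

Several alternatives to factor transmission are known. Low-rank gradient compression by iterative factorization appears in [2], and its OTA version in [3]. Tangent-space averaging is used in [4], [5], and curvature corrections to manifold means are computed in [6]. Krylov methods with various block sizes are analyzed in [7]–[9].

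Existing converses cover narrower classes of schemes. The closest is due to Wang et al. [5]. They show that a one-round linear map with $R(M+N)$ outputs that recovers the tangent component observes at most $R^2$ normal directions. They note that this leaves nonlinear encoders and interaction open. The bounds in [10]–[12] concern matrix–vector queries. For general linear measurements, Kacham and Woodruff [13] prove that $N^{2-\Omega(1)}$ measurements per round force $\Omega(\log N/\log\log N)$ rounds. Their result concerns constant accuracy in growing dimension and does not determine the order of accuracy.

In this work, we prove matching upper and lower bounds over all peak-limited interactive protocols. The contributions are as follows.

- **An exact bandwidth threshold.** With at most $MN-1$ channel uses, every $r$-round protocol has error $\Omega(\delta^{2r+1}+\delta/K)$. This is attained with $rR(M+N)$ uses. In one round, the nonvanishing error of the precoder in [1] can thus be improved to $O(\delta^3+\delta/K)$, and a better order requires the full uncompressed bandwidth.
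- **A sharp trade-off among rounds, bandwidth and accuracy.** For large square models with distinct nonzero singular values, we find the cost of each order of accuracy for each number of rounds, including the leading constant. The rounding in the Krylov block size turns out to be necessary for all protocols.
- **Two tools for converses.** We dominate any OTA protocol, on a suitable input distribution, by adaptive linear measurements with exactly the same round lengths. We then show that curvature carries the uncertainty left by one round into the next.

The results concern one aggregation step, at fixed dimensions and peak power and for sufficiently small $\delta$. We do not estimate the implied constants or bound the cost of a whole training run.

Section II gives the system model, and Section III formulates the problem. Section IV presents the aggregation schemes, Section V the converse and the main theorems, and Section VI concludes.

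*Notations:* $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the operator norm. A star denotes the adjoint of a linear map. We assume $1\le R<\min(M,N)$. The manifold $\mathcal M_R$ of real $M\times N$ matrices of rank $R$ has dimension $d=R(M+N-R)$. We put $n=MN$ and $\epsilon=\delta^2$. The constants $c,C,\delta_0>0$, and those implied by $O,\lesssim,\asymp$ in error bounds, may depend on $M,N,R,r,m,P,\Theta_0$, but never on $\delta$, $K$ or the protocol. Throughout, $0<\delta\le\delta_0$. In bandwidth counts, $O(\sqrt N)$ refers to fixed $R$ and $r$.

## II. System Model

### A. Federated Learning Model

All parties know the current global model $\Theta_0\in\mathcal M_R$, whose nonzero singular values form $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_R)$. Device $k$ holds
$$\Theta_k\in\mathcal M_R,\qquad \|\Theta_k-\Theta_0\|\le\delta. \tag{1}$$
As in [1], the server wants
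$$\Theta^\star=\mathcal P(\bar\Theta),\qquad \bar\Theta=\frac1K\sum_{k=1}^K\Theta_k,$$
where $\mathcal P$ is the rank-$R$ truncated singular value decomposition (SVD). Near $\Theta_0$, this is the nearest-point projection onto $\mathcal M_R$, and it is smooth [14].

### B. Communication Model

An *$(r,m)$-protocol* has $r\ge1$ rounds of prescribed lengths $m_t\ge0$, with $\sum_tm_t=m$. In round $t$, the server receives
$$y_t=\sum_{k=1}^K\phi_{k,t}(\Theta_k,y_1,\dots,y_{t-1},\omega)+z_t\in\mathbb R^{m_t}.$$
The $z_t$ are independent standard Gaussian vectors, and $\omega$ is an independent shared seed. The encoders are arbitrary measurable maps into $[-\sqrt P,\sqrt P]^{m_t}$. The server outputs a measurable estimate $\hat\Theta(y,\omega)$. All these maps may depend on $\Theta_0$, $\delta$ and $K$.

Thus feedback is free and the channel has no fading. Some power restriction is necessary, since a single channel use of unlimited precision could carry all the entries in its digits.

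### C. Error Floor of Random Precoding

In [1], device $k$ writes $\Theta_k=\tilde U_k\tilde V_k^T$ with balanced SVD factors. It draws an $R\times R$ matrix $F_k$ of independent uniform signs divided by $\sqrt R$. Without noise or fading, the server obtains
$$\hat\Theta=\frac1K\Big(\sum_k\tilde U_kF_k\Big)\Big(\sum_k\tilde V_kF_k\Big)^T.$$
This matrix has rank at most $R$, so truncation leaves it unchanged.

**Proposition 1 (Error at Exact Consensus).** If all devices hold $\Theta_0=U\Sigma V^T$ and use the same factors, then
$$\mathbb E\|\hat\Theta-\Theta_0\|^2=\frac1R\Big[\Big(\sum_l\sigma_l\Big)^2+\Big(1-\frac2K\Big)\sum_l\sigma_l^2\Big].$$

*Proof.* Put $F=K^{-1/2}\sum_kF_k$. The error is $U\Sigma^{1/2}(FF^T-I)\Sigma^{1/2}V^T$. The entries of $F$ are independent and centered, with variance $1/R$ and fourth moment $(3-2/K)/R^2$. Hence an entry of $FF^T-I$ has second moment $1/R$ off the diagonal and $(2-2/K)/R$ on it. Weight entry $(i,l)$ by $\sigma_i\sigma_l$ and sum. ∎

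This error remains when $\delta\to0$ and $K\to\infty$.

## III. Problem Formulation

**Definition 1 (Minimax Aggregation Error).** The error of a protocol is the supremum of $(\mathbb E\|\hat\Theta-\Theta^\star\|^2)^{1/2}$ over the inputs (1). Its infimum over all $(r,m)$-protocols is $\mathcal E(r,m)$.

Choose orthonormal bases in which $\Theta_0=\operatorname{diag}(\Sigma,0)$. The tangent space $\mathcal T$ consists of the matrices
$$u=\begin{pmatrix}U_0&U_2^T\\U_1&0\end{pmatrix},\qquad U_0\in\mathbb R^{R\times R}.$$
The normal space $\mathcal N$ is the lower right block. We write $p=p_{\mathcal T}+p_{\mathcal N}$ for the orthogonal decomposition of a matrix $p$. Define
$$X(p)=\Theta_0+\delta p_{\mathcal T}+\delta^2p_{\mathcal N},\qquad g_\delta(u)=U_1(\Sigma+\delta U_0)^{-1}U_2^T\in\mathcal N.$$
By the Schur complement formula, $\Phi(u)=X(u+g_\delta(u))$ parametrizes $\mathcal M_R$ near $\Theta_0$. Each input in (1) is $\Phi(u^k)$ with $\|u^k\|\le1$. Consequently $\bar\Theta=X(p)$ with $\|p\|\le C$. Define the target coordinate $x(p)\in\mathcal T$ by
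$$\mathcal P(X(p))=\Phi(x(p)).$$

For $H\in\mathcal N$, let $W_H:\mathcal T\to\mathcal T$ be the Hessian of the quadratic form $\langle H,g_0(\cdot)\rangle$. This is the shape operator of the manifold, and
$$\langle u',W_Hu\rangle=\big\langle H,\;U_1\Sigma^{-1}U_2'^T+U_1'\Sigma^{-1}U_2^T\big\rangle. \tag{2}$$
It is symmetric and vanishes only when $H=0$. Therefore
$$\|W_H^r\|_2=\|W_H\|_2^r\ge c\|H\|^r. \tag{3}$$

**Proposition 2 (Local Structure of the Projection).** The following hold uniformly for $p$ in any fixed ball, where $J=Dx(p)$.

1. $x(p)=p_{\mathcal T}+O(\epsilon)$ and $Jh=h_{\mathcal T}+O(\epsilon\|h\|)$.
2. For each $h$, there is an operator $\tilde W_h=W_{h_{\mathcal N}}+O(\delta\|h\|)$, depending on $p$, such that for all $v$,
$$D^2x(p)[v,h]=\epsilon\tilde W_hJv+O(\|v\|\,\|Jh\|). \tag{4}$$
3. There is a polynomial map $f$ of degree at most $2r+2$ such that $x-f$ and its first two derivatives are $O(\epsilon^{r+1})$.

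*Proof.* See Appendix A. ∎

## IV. Krylov-Based OTA Aggregation

The schemes in this section adapt known methods. They serve to show that the converse is tight.

### A. One-Round Aggregation

In tangent-space averaging [4], [5], device $k$ sends the $d$ entries of $\sqrt P\,u^k$. The server divides by $K\sqrt P$, projects onto the unit ball of $\mathcal T$, and applies $\Phi$. In uncompressed averaging, device $k$ sends $\sqrt P(\Theta_k-\Theta_0)/\delta$, and the server truncates the resulting estimate of $\bar\Theta$.

### B. Multi-Round Aggregation

Put
$$\mathcal S(X)=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad A=\mathcal S(\bar\Theta),\qquad A_0=\mathcal S(\Theta_0).$$
Call $v\in\mathbb R^M\oplus\mathbb R^N$ *one-sided* if one of its two blocks is zero. For such a $v\ne0$, each device sends the active block of
$$\frac{\sqrt P}{\delta\|v\|}\,\mathcal S(\Theta_k-\Theta_0)v.$$
This obeys the peak constraint and takes $M$ or $N$ channel uses. The server obtains the one-sided vector $Av$, with noise of standard deviation $\delta\|v\|/(K\sqrt P)$ in each active coordinate.

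Fix $1\le j\le r$, and set
$$s=r-j+1,\qquad \beta=\lceil2R/s\rceil,\qquad \kappa=\kappa(r,j)=2R+(j-1)\beta. \tag{5}$$
Choose integers $s_1,\dots,s_\beta\in[1,s]$ with sum $2R$. We need one-sided vectors $b_1,\dots,b_\beta$ for which the columns of
$$G_0=[A_0^ib_l]_{\,1\le l\le\beta,\;0\le i<s_l}$$
form a basis of the range of $A_0$.

If $j=r$, take the $R$ left and $R$ right singular vectors of $\Theta_0$. If $j<r$, assume that the $\sigma_l$ are distinct. Then the eigenvalues $\pm\sigma_l$ of $A_0$ are distinct, and $b=(e_1+\dots+e_R,0)$ has a nonzero component on each of their eigenvectors. Thus $b,A_0b,\dots,A_0^{2R-1}b$ is a basis, and we take $b_l=A_0^{s_1+\dots+s_{l-1}}b$. Viewing a few Krylov chains as one larger starting block is an idea from [8], [9].

**Algorithm 1 (Krylov-Based OTA Aggregation).**

1. For all $l$ in parallel, multiply $b_l$ by $A$ over the air $j+s_l-1$ times in succession.
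2. With $G=[A^ib_l]_{l,\,i<s_l}$, collect the resulting estimates of $Y'=A^{j-1}G$ and $Y=A^jG$.
3. Project this pair onto a fixed, sufficiently small closed ball centered at $(A_0^{j-1}G_0,A_0^jG_0)$.
4. Evaluate $\Psi(Y',Y)=Y(Y'^TY)^{-1}Y^T$, and output the rank-$R$ truncation of its upper right block.

The algorithm uses at most $r$ rounds and $\sum_l(j+s_l-1)=\kappa$ products. It costs $\kappa N$ channel uses when $M=N$, and $rR(M+N)$ uses when $j=r$.

**Proposition 3 (Achievable Errors).** Tangent-space averaging has error $O(\delta^3+\delta/K)$, and uncompressed averaging has error $O(\delta/K)$. If $j=r$ or the $\sigma_l$ are distinct, Algorithm 1 has error $O(\delta^{2j+1}+\delta/K)$.

*Proof.* See Appendix B. ∎

## V. Converse Analysis

We first replace the channel by noiseless linear measurements, and then bound what such measurements can reveal.

**Definition 2 (Linear Protocol).** A *linear $(r,m)$-protocol* observes $m_t$ exact linear functionals of $p$ in round $t$, where $\sum_tm_t=m$. The functionals and the final output $\hat x$ are deterministic measurable functions of the earlier answers. The protocol is *$(\tau,\eta)$-accurate* on a ball $\mathcal B$ if
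$$\Pr\{\|\hat x-x(p)\|\le\tau\}\ge\eta\qquad\text{for }p\text{ uniform on }\mathcal B.$$

**Lemma 1 (Reduction to Linear Protocols).** There are a ball $\mathcal B\subset\mathbb R^{M\times N}$ and constants $\eta,K_0>0$, independent of $\delta$ and $K$, with the following property. For $K\ge K_0$, every $(r,m)$-protocol with error $e$ yields a linear $(r,m)$-protocol that is $(2e/\delta+C/K,\eta)$-accurate on $\mathcal B$.

*Proof.* See Appendix C. ∎

**Remark 1.** Reductions to linear sketches are known for turnstile streams [15]. Lemma 1 loses a constant factor in success probability but adds no measurements, which is what an exact threshold requires. Its Fourier estimate is in the spirit of Halász [16].

In the next two lemmas, $\mathcal B$ is any fixed ball, $\eta>0$ is fixed, and the constants may depend on both.

**Lemma 2 (Propagation of Uncertainty).** Suppose that a linear $(r,m)$-protocol with $m<n$ is $(\tau,\eta)$-accurate, where $\tau\ge\epsilon^{r+1}$. Then there are $p\in\mathcal B$ and subspaces
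$$\mathbb R^{M\times N}=L_0\supseteq\dots\supseteq L_r,\qquad \dim L_{t-1}-\dim L_t\le m_t,$$
with the following property. Put $J=Dx(p)$, and define the ellipsoids
$$E_t=\{\tau a+Jv:\ a\in\mathcal T,\ v\in L_t,\ \|a\|^2+\|v\|^2\le1\}.$$
For every unit $h\in L_r$ and every $1\le t\le r$,
$$\|Jh\|\le C\tau,\qquad \epsilon\tilde W_hE_{t-1}\subseteq CE_t. \tag{6}$$

*Proof.* See Appendix D. ∎

**Remark 2.** The ellipsoid $E_t$ describes the uncertainty in the target after round $t$. By (6), any direction $h$ that is never measured transfers this uncertainty to the next round through $\epsilon\tilde W_h$. By (3), repeated transfers cannot vanish, so one unmeasured direction suffices for a lower bound. The proof is a quantitative form of a classical observation about spaces of matrices [17]: at a point of maximal rank, derivatives map the kernel into the range.

**Lemma 3 (Converse for Linear Protocols).** Every $(\tau,\eta)$-accurate linear $(r,m)$-protocol satisfies the following.

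1. If $m<d$, then $\tau\ge c$.
2. If $m<n$, then $\tau\ge c\epsilon^r$.
3. If $M=N>64R^2\kappa$ and $m\le\kappa N-8jR\sqrt{\kappa N}$, with $j,\kappa$ as in (5), then $\tau\ge c\epsilon^{j-1}$.

*Proof.* See Appendix E. ∎

Combining the lemmas with Proposition 3 gives the main results.

**Theorem 1 (Exact Bandwidth Threshold).** Fix $M,N,R,r,m,P$ and $\Theta_0$. For all $0<\delta\le\delta_0$ and all $K\ge1$, the following hold.

1. If $m<d$, then $\mathcal E(r,m)\asymp\delta$.
2. If $m\le MN-1$, then
$$\mathcal E(r,m)\gtrsim\delta^{2r+1}+\delta/K.$$
The matching upper bound holds if $m\ge rR(M+N)$, and also if $r=1$ and $m\ge d$.
3. If $m\ge MN$, then $\mathcal E(r,m)\asymp\delta/K$.

**Theorem 2 (Rounds, Bandwidth and Accuracy).** In the setting of Theorem 1, let $M=N$, $1\le j\le r$, and
$$\kappa=2R+(j-1)\Big\lceil\frac{2R}{r-j+1}\Big\rceil.$$

1. If $m\ge\kappa N$, and either $j=r$ or the $\sigma_l$ are distinct, then $\mathcal E(r,m)\lesssim\delta^{2j+1}+\delta/K$.
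2. If $N>64R^2\kappa$ and $m\le\kappa N-8jR\sqrt{\kappa N}$, then $\mathcal E(r,m)\gtrsim\delta^{2j-1}+\delta/K$.

*Proof.* Both theorems are proved in Appendix F. ∎

**Remark 3.** For $r=1$, Theorem 1 determines the error for every $m$. For large square models with distinct $\sigma_l$, the two theorems determine it for every $m$ outside at most $r$ windows of width $O(\sqrt N)$. The term $\delta^{2j+1}$ dominates the noise term once $K\ge\delta^{-2j}$. Table I gives the costs for $R=4$, a rank used in the experiments of [1].

**Table I.** Optimal number of channel uses divided by $N$, for $R=4$, distinct $\sigma_l$ and $M=N\to\infty$. "Full" means that all $N^2$ uses are necessary.

| Error | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r=5$ | $r=6$ | $r\ge10$ |
|---|---|---|---|---|---|---|---|
| $\delta^3+\delta/K$ | 8 | 8 | 8 | 8 | 8 | 8 | 8 |
| $\delta^5+\delta/K$ | Full | 16 | 12 | 11 | 10 | 10 | 9 |
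| $\delta^7+\delta/K$ | Full | Full | 24 | 16 | 14 | 12 | 10 |

## VI. Conclusion

We determined how far the aggregation step of FedRLR can be improved near consensus on a peak-limited Gaussian channel. At the bandwidth of FedRLR, one round gives cubic error up to the noise term, and each further such round gains a factor $\delta^2$. No encoder improves these orders with fewer than $MN$ channel uses. For large square models with distinct nonzero singular values, Krylov aggregation also has the optimal leading cost for every number of rounds. The $O(\sqrt N)$ windows remain open, as do the leading costs for rectangular models and repeated singular values.

## Appendix A: Proof of Proposition 2

We have $x(p)=\delta^{-1}\pi(\delta p_{\mathcal T}+\delta^2p_{\mathcal N})$, where $\pi(Z)=(\mathcal P(\Theta_0+Z)-\Theta_0)_{\mathcal T}$ is smooth and vanishes at zero. Hence $x$ and its first two derivatives are bounded uniformly in $\delta$. Replacing $\pi$ by its Taylor polynomial of degree $2r+2$ proves part 3.

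The point $x=x(p)$ minimizes $\|x-p_{\mathcal T}\|^2+\epsilon\|g_\delta(x)-p_{\mathcal N}\|^2$. Therefore
$$x-p_{\mathcal T}=\epsilon Dg_\delta(x)^*\big(p_{\mathcal N}-g_\delta(x)\big).$$
Differentiate in direction $h$, and collect the terms containing $Jh$:
$$B(p)Jh=h_{\mathcal T}+\epsilon Dg_\delta(x)^*h_{\mathcal N}.$$
Here $B(p)=I+O(\epsilon)$ has a bounded derivative, because $g_\delta(u)$ is smooth in $(\delta,u)$, including at $\delta=0$. These two identities prove part 1. A second differentiation gives
$$B\,D^2x[v,h]+(\partial_vB)Jh=\epsilon\,\nabla^2\langle h_{\mathcal N},g_\delta\rangle(x)\,Jv.$$
Part 2 follows with $\tilde W_h=B^{-1}\nabla^2\langle h_{\mathcal N},g_\delta\rangle(x)$. ∎

## Appendix B: Proof of Proposition 3

Tangent-space averaging estimates $p_{\mathcal T}$ with root-mean-square error $O(1/K)$. Since $x(p)=p_{\mathcal T}+O(\epsilon)$ and $\Phi$ is $O(\delta)$-Lipschitz on bounded sets, its error is $O(\delta^3+\delta/K)$.

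Uncompressed averaging estimates $\bar\Theta$ with error $O(\delta/K)$. The server projects this estimate onto the ball of radius $\delta$ about $\Theta_0$ before truncating. The map $\mathcal P$ is Lipschitz on that ball, which gives the second bound.

For Algorithm 1, write $A=A_1+A_2$ with $A_1=\mathcal S(\Theta^\star)$. The SVD gives $A_1A_2=A_2A_1=0$. Also $A_2=O(\delta^2)$, because $\bar\Theta=X(p)$ is within $O(\delta^2)$ of $\Phi(p_{\mathcal T})\in\mathcal M_R$.

There is a fixed matrix $F$ with $G_0=A_0F$. Since $G=G_0+O(\delta)$ and $A_1=A_0+O(\delta)$, we have $G=A_1F+O(\delta)$. It follows that
$$Y=A_1^jG+O(\delta^{2j+1}),\qquad Y'^TY=G^TA_1^{2j-1}G+O(\delta^{4j}).$$
The last matrix is within $O(\delta)$ of the invertible matrix $G_0^TA_0^{2j-1}G_0$.

Let $A_1=QDQ^T$ be a compact eigendecomposition. The square matrix $Q^TG$ is then invertible, so
$$A_1^jG\,(G^TA_1^{2j-1}G)^{-1}G^TA_1^j=A_1.$$
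Thus $\Psi(Y',Y)=A_1+O(\delta^{2j+1})$.

Each OTA product multiplies the previous error by at most $\|A\|_2$ and adds noise of root-mean-square size $O(\delta\|v\|/K)$. By induction, every computed vector has root-mean-square error $O(\delta/K)$. The ball in Step 3 contains the noiseless pair, so projection does not increase this error, and $\Psi$ is Lipschitz on that ball. Finally, truncation at most doubles the distance to the rank-$R$ matrix $\Theta^\star$. ∎

## Appendix C: Proof of Lemma 1

**Step 1 (Input Distribution).** No nonzero affine function vanishes on $\{u+g_0(u):\|u\|\le1/2\}$. Indeed, the constant, linear and quadratic parts in $u$ would vanish separately, and $W_H=0$ forces $H=0$. We can therefore choose $u^{(0)},\dots,u^{(n)}$ of norm at most $1/2$ such that the points $u^{(a)}+g_0(u^{(a)})$ span a nondegenerate simplex. Let $\mathcal B$ be a closed ball in its interior.

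For small $\delta$, the models $\Theta^{(a)}=\Phi(u^{(a)})$ satisfy (1). Every $p\in\mathcal B$ has barycentric coordinates $q_a(p)\ge c_0>0$ with respect to the points $u^{(a)}+g_\delta(u^{(a)})$. These coordinates are affine in $p$, and $X(p)=\sum_aq_a(p)\Theta^{(a)}$.

Put $\hat q_a=\lfloor Kq_a\rfloor/K$ for $a\ge1$, and $\hat q_0=1-\sum_{a\ge1}\hat q_a$. For $K\ge K_0=2/c_0$, all $\hat q_a$ are at least $c_0/2$.

Draw $p$ uniformly from $\mathcal B$. Then draw $(a_1,\dots,a_K)$ uniformly among the label sequences with frequencies $\hat q$, and give $\Theta^{(a_k)}$ to device $k$. We have $\|\bar\Theta-X(p)\|\le C\delta/K$. Set $\hat x=\delta^{-1}(\hat\Theta-\Theta_0)_{\mathcal T}$. By Markov's inequality and the Lipschitz continuity of $\mathcal P$, we can fix the seed so that
$$\Pr\{\|\hat x(y)-x(p)\|\le2e/\delta+C/K\}\ge1/2. \tag{7}$$

**Step 2 (Fixing a Transcript).** Fix $y\in\mathbb R^m$. Let $\phi_k(a)\in\mathbb R^m$ stack the signals that device $k$ sends when it has label $a$ and receives the feedback specified by $y$. Put $\bar\phi(a)=K^{-1}\sum_k\phi_k(a)$, and define
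$$\psi_k(a)=\phi_k(a)-\bar\phi(a)-\phi_k(0)+\bar\phi(0),$$
$$\Lambda_y=I+\sum_{k,a}\psi_k(a)\psi_k(a)^T,\qquad \mu_y(p)=K\sum_aq_a(p)\bar\phi(a).$$
The vectors $\psi_k(a)$ are bounded, $\psi_k(0)=0$, and $\sum_k\psi_k(a)=0$.

Given the labels, the transcript density at $y$ is the standard Gaussian density at $y-\sum_k\phi_k(a_k)$. For labels with frequencies $\hat q$,
$$\sum_k\phi_k(a_k)=K\sum_a\hat q_a\bar\phi(a)+\sum_k\psi_k(a_k). \tag{8}$$

Keeping the vectors $\psi_k(a)$ fixed, let $Z=z+\sum_k\psi_k(a_k)$, where $z$ is an independent standard Gaussian vector. We claim that the density of $Z$ at any point $\xi$ is at most
$$C(\det\Lambda_y)^{-1/2}\exp\big(-\|\Lambda_y^{-1/2}\xi\|\big). \tag{9}$$

**Step 3 (Density Bound).** Temporarily draw the labels independently with law $\hat q$, and let $\nu\in\mathbb Z^n$ count the labels $1,\dots,n$. By Stirling's formula, the frequencies equal $\hat q$ with probability at least $cK^{-n/2}$. Conditioning on this event restores the distribution of Step 1.

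Take $\theta$ with $\theta^T\Lambda_y\theta\le1$, so that $|\theta^T\psi_k(a)|\le1$. Using $\exp(t)\le1+t+t^2$ for $|t|\le1$ and $\sum_k\psi_k(a)=0$, we get
$$\mathbb E\exp(\theta^TZ)\le\exp(\theta^T\Lambda_y\theta)\le3.$$
Tilt the distribution by $\exp(\theta^TZ)$. The labels and $z$ remain independent, every label probability stays bounded below, and $z$ is only shifted. If $\rho$ and $\rho_\theta$ are the joint densities of $(\nu,Z)$ before and after tilting, then
$$\rho(\nu,\xi)\le3\exp(-\theta^T\xi)\,\rho_\theta(\nu,\xi). \tag{10}$$

For $a\ge1$, put $v_{k,a}=(e_a,\psi_k(a))\in\mathbb R^{n+m}$, and put $v_{k,0}=0$. Define
$$V(\zeta)^2=\sum_{k,a}\big|1-\exp(\mathrm i\langle\zeta,v_{k,a}\rangle)\big|^2.$$
If device $k$ has tilted label probabilities $\pi_a$, the squared modulus of the characteristic function of $v_{k,a_k}$ is
$$\sum_{a,b}\pi_a\pi_b\cos\langle\zeta,v_{k,a}-v_{k,b}\rangle\le1-\sum_{a\ge1}\pi_0\pi_a\big|1-\exp(\mathrm i\langle\zeta,v_{k,a}\rangle)\big|^2.$$
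Fourier inversion on $[-\pi,\pi]^n\times\mathbb R^m$ therefore gives
$$\sup\rho_\theta\le C\int_{\mathbb R^{n+m}}\exp\big(-\|\zeta\|^2/2-cV(\zeta)^2\big)\,d\zeta.$$

Tile $\mathbb R^{n+m}$ by cubes of a fixed diameter at most one, small enough that each $\langle\zeta,v_{k,a}\rangle$ varies by at most $\pi$ on a cube. Let $\zeta_0$ minimize $V$ on a given closed cube. For $\zeta$ in that cube, the triangle inequality gives
$$2V(\zeta)\ge V(\zeta)+V(\zeta_0)\ge V(\zeta-\zeta_0)\ge\frac2\pi\Big(\sum_{k,a}\langle\zeta-\zeta_0,v_{k,a}\rangle^2\Big)^{1/2}.$$
Since $\sum_k\psi_k(a)=0$, we have
$$\tilde\Lambda:=I+\sum_{k,a}v_{k,a}v_{k,a}^T=\operatorname{diag}\big((K+1)I_n,\Lambda_y\big).$$
Thus $\pi^2V(\zeta)^2\ge(\zeta-\zeta_0)^T\tilde\Lambda(\zeta-\zeta_0)-1$, and the integral of $\exp(-cV^2)$ over the cube is at most $C(\det\tilde\Lambda)^{-1/2}$. The maxima of $\exp(-\|\zeta\|^2/2)$ over the cubes have a bounded sum. Hence
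$$\sup\rho_\theta\le CK^{-n/2}(\det\Lambda_y)^{-1/2}.$$
Insert this in (10), divide by the probability of the conditioning event, and optimize over $\theta$. This proves (9).

**Step 4 (Linear Simulation).** The first term on the right of (8) is within $C$ of $\mu_y(p)$, and $\Lambda_y\succeq I$. By (9), the transcript density given $p$ is at most
$$C(\det\Lambda_y)^{-1/2}\exp\big(-\|\Lambda_y^{-1/2}(y-\mu_y(p))\|\big). \tag{11}$$

Let $\Lambda_y=T_yT_y^T$ be the lower triangular Cholesky factorization. The leading principal submatrix of $\Lambda_y$ through round $t$ depends only on $y_1,\dots,y_{t-1}$. The same is therefore true of the rows of $T_y$ in round $t$. It is also true of the corresponding rows of the affine map $\mu_y$.

Draw $w\in\mathbb R^m$, independently of $p$, with density proportional to $\exp(-\|w\|)$. The equation
$$y=\mu_y(p)+T_yw$$
can be solved round by round. For fixed $w$, round $t$ requires only $m_t$ linear functionals of $p$, chosen from the earlier answers.

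Changing variables one block at a time shows that this simulated transcript has density (11), up to a constant factor. The event in (7) thus has probability at least a constant $\eta>0$ in the simulation. Fixing a suitable $w$ gives the required deterministic protocol. ∎

## Appendix D: Proof of Lemma 2

We use two classical facts. Let $Q$ be a polynomial of degree at most $D$ on a Euclidean ball $F$ of dimension at most $n$ and radius at least $\rho$.

- *Remez inequality* [18]: if $\|Q\|\le a$ on a subset of relative volume at least $\alpha>0$, then $\sup_F\|Q\|\le C(n,D,\alpha)a$.
- *Markov–Kellogg inequality* [19]: for every unit direction $v$ along $F$, $\sup_F\|\partial_vQ\|\le D^2\rho^{-1}\sup_F\|Q\|$.

Both extend to vector-valued $Q$ by taking inner products with unit vectors.

**Step 1 (Choice of the Point).** Let $L_t$ be the common kernel of the functionals used on input $p$ in the first $t$ rounds, and let $\Pi_t$ be its orthogonal projector. By induction on $t$, the conditional law of $p$ given these answers is uniform on the ball $F_t=\mathcal B\cap(p+L_t)$. The subspace $L_t$ is constant on $F_{t-1}$, because the functionals of round $t$ are chosen before their answers are seen.

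Take $f$ from Proposition 2. For $p'\in F_{t-1}$, define the linear map
$$G_t(p'):\mathcal T\oplus\mathbb R^{M\times N}\to\mathcal T,\qquad (a,b)\mapsto\tau a+Df(p')\Pi_tb.$$
Let $Q_t(p')$ be the exterior product of its $d$ rows, that is, its vector of maximal minors. This is a nonzero polynomial of bounded degree on $F_{t-1}$. Consider the following events.

- The conditional probability of success given $F_r$ is at least $\eta/2$. This event has probability at least $\eta/2$.
- The point $p$ has distance at least $\rho$ from $\partial\mathcal B$. For a small constant $\rho$, this fails with probability at most $\eta/8$.
- For every $t$, $\sup_{F_{t-1}}\|Q_t\|\le C\|Q_t(p)\|$. By the Remez inequality, applied conditionally with $\alpha=\eta/(8r)$, this fails with probability at most $\eta/8$.

Fix a point $p$ for which all three hold. Every $F_t$ then has radius at least $\rho$.

**Step 2 (First Inequality).** The output $\hat x$ is constant on $F_r$, and $\|f-\hat x\|\le C\tau$ on a fraction at least $\eta/2$ of $F_r$. The two polynomial inequalities give $\|Df(p)h\|\le C\tau$ for unit $h\in L_r$. Since $\|Df(p)-J\|_2\le C\epsilon^{r+1}\le C\tau$, we obtain $\|Jh\|\le C\tau$.

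**Step 3 (Inclusion).** Fix $t$ and $v\in L_{t-1}$ with $\|v\|\le1$. The Markov–Kellogg inequality gives $\|\partial_vQ_t(p)\|\le C\|Q_t(p)\|$.

Multiply $G_t(p')$ on the left by the constant matrix $\Omega=(G_t(p)G_t(p)^*)^{-1/2}$. This multiplies $Q_t$ by a scalar. The new rows $\gamma_1,\dots,\gamma_d$ are orthonormal at $p$, so at that point
$$\|\partial_v(\gamma_1\wedge\dots\wedge\gamma_d)\|\le C.$$

Let $\xi\in\ker G_t(p)$. Take the inner product of this derivative with the exterior product in which $\xi$ replaces $\gamma_i$. By orthogonality, the result is $\langle\partial_v\gamma_i,\xi\rangle$. Therefore
$$\|\Omega(\partial_vG_t)\xi\|\le C\|\xi\|.$$
Equivalently, $(\partial_vG_t)\xi$ lies in the image under $G_t(p)$ of the ball of radius $C\|\xi\|$. This image is contained in $C\|\xi\|E_t$, because $\|Df(p)-J\|_2\le C\tau$.

For unit $h\in L_r\subseteq L_t$, choose $\xi=(-Df(p)h/\tau,h)$. It lies in the kernel and has bounded norm by Step 2. We get $D^2f(p)[v,h]\in CE_t$.

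The ellipsoid $E_t$ contains the ball of radius $\tau$. Hence (4), part 3 of Proposition 2 and $\|Jh\|\le C\tau$ imply $\epsilon\tilde W_hJv\in CE_t$. For the same reason, $\epsilon\tilde W_h\tau a\in CE_t$ when $\|a\|\le1$. Adding the two proves (6). ∎

## Appendix E: Proof of Lemma 3

In all three cases $m<n$. We may assume $\tau\ge\epsilon^{r+1}$, since proving a stated bound for $\max(\tau,\epsilon^{r+1})$ proves it for $\tau$ when $\delta$ is small. Apply Lemma 2. By Proposition 2, $E_0$ contains the ball of radius $1/2$ in $\mathcal T$. By (6), $E_r$ lies in the ball of radius $C\tau$, and
$$\|h_{\mathcal T}\|\le C(\tau+\epsilon)\qquad\text{for every unit }h\in L_r. \tag{12}$$

**Part 1.** If $m<d$, then $L_r\cap\mathcal T$ contains a unit vector. Now (12) gives $\tau\ge c$.

**Part 2.** Choose a unit $h\in L_r$. By (12), either $\tau\ge c$ or $\|h_{\mathcal N}\|\ge1/2$. In the second case, (3) and Proposition 2 give $\|\tilde W_h^r\|_2\ge c$. Iterating (6) gives $(\epsilon\tilde W_h)^rE_0\subseteq CE_r$. Hence $c\epsilon^r\le C\tau$.

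**Part 3.** Suppose that the claim fails. Then there is a sequence of $(\tau,\eta)$-accurate protocols with $\delta\to0$ and $\tau/\epsilon^{j-1}\to0$. We derive a contradiction in three steps.

**Step 1 (Limiting Subspaces).** Pass to a subsequence on which:

- the round lengths and $\dim L_r$ are constant, and $L_r$ converges to a subspace $\mathcal L$;
- orthonormal principal axes of every $E_t$ converge;
- for every semi-axis length $\lambda$ and every $0\le i\le j-1$, the ratio $\lambda/\epsilon^i$ converges in $[0,\infty]$.

By (12), $\mathcal L\subseteq\mathcal N$. Its codimension in $\mathcal N$ is at most $m\le\kappa N$.

Let $S(i,t)\subseteq\mathcal T$ be the span of the limiting axes of $E_t$ for which $\lambda/\epsilon^i$ has a nonzero limit. Put $\chi(i,t)=d-\dim S(i,t)$. The squared semi-axes are the eigenvalues of $\tau^2I+J\Pi_tJ^*$, and consecutive such matrices differ by rank at most $m_t$. The bounds on $E_0$ and $E_r$, together with eigenvalue interlacing, give
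$$\chi(i,0)=0,\qquad \chi(j-1,r)=d,\qquad \chi(i,t)-\chi(i,t-1)\le m_t. \tag{13}$$

Let $u$ be a unit axis of $E_{t-1}$ with length $\lambda$, and $u'$ a unit axis of $E_t$ with length $\lambda'$. By (6),
$$\epsilon\lambda\,|\langle u',\tilde W_hu\rangle|\le C\lambda'.$$
If $\lambda/\epsilon^{i-1}$ stays bounded below and $\lambda'/\epsilon^i\to0$, the inner product tends to zero. Every unit $H\in\mathcal L$ is a limit of unit vectors $h\in L_r$, and then $\tilde W_h\to W_H$. Thus, for $i,t\ge1$,
$$W_HS(i-1,t-1)\subseteq S(i,t)\qquad\text{for all }H\in\mathcal L. \tag{14}$$

**Step 2 (Rounding to Multiples of $N$).** Put $\Delta=4R\sqrt{\kappa N}$, so that $2\Delta<N$. Fix $i,t\ge1$, and let $S=S(i-1,t-1)$ and $Q=S(i,t)^\perp\subseteq\mathcal T$.

For $u\in S$, list the columns of $(U_1,U_2)$ as $a_1,\dots,a_{2R}$. For $u'\in Q$, list the columns of $(U_2',U_1')$ as $b_1,\dots,b_{2R}$. By (2) and (14),
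$$\sum_{l\le R}\frac{a_lb_l^T}{\sigma_l}+\sum_{l>R}\frac{b_la_l^T}{\sigma_{l-R}}\ \perp\ \mathcal L. \tag{15}$$

Define the following subspaces of $\mathbb R^{N-R}$:
$$S_l=\{a_l:\ u\in S,\ a_1=\dots=a_{l-1}=0\},$$
$$Q_l=\{b_l:\ u'\in Q,\ b_{l+1}=\dots=b_{2R}=0\}.$$
Successive applications of rank–nullity give $\dim S\le R^2+\sum_l\dim S_l$, and likewise for $Q$. For $u$ and $u'$ as in these definitions, only term $l$ of (15) survives. Hence
$$\dim S_l\cdot\dim Q_l\le\kappa N.$$

Let $k$ count the indices with $\dim S_l\le\sqrt{\kappa N}$. All other indices have $\dim Q_l\le\sqrt{\kappa N}$. Using $d=R^2+2R(N-R)$ and $R\le\sqrt{\kappa N}$, we obtain
$$\chi(i-1,t-1)\ge k\big(N-R-\sqrt{\kappa N}\big)\ge kN-\Delta,$$
$$\chi(i,t)\le R^2+kN+2R\sqrt{\kappa N}\le kN+\Delta.$$

For all indices, define $\ell(i,t)=\lfloor(\chi(i,t)+\Delta)/N\rfloor$. The first inequality says that $k\le\ell(i-1,t-1)$. Consequently
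$$\ell(i,t)N-\Delta\le\chi(i,t)\le\ell(i-1,t-1)N+\Delta, \tag{16}$$
where the left inequality holds for all indices and the right one for $i,t\ge1$. Since $2\Delta<N$, it follows that
$$\ell(i,t)\le\ell(i-1,t-1). \tag{17}$$

**Step 3 (Counting Measurements).** Recall that $s=r-j+1$ and $\beta=\lceil2R/s\rceil$. By (13), $\ell(0,0)=0$ and $\ell(j-1,r)\ge2R$. Hence (17) gives, for $0\le i\le j-1$,
$$\ell(i,i)=0,\qquad \ell(i,i+s)\ge2R>(\beta-1)s.$$

For $0\le i\le j-2$, let $\nu_i$ be the least $\nu\in\{0,\dots,s\}$ with $\ell(i,i+\nu)>(\beta-1)\nu$. It exists and is at least one. By (17), the sequence $\nu_i$ is nondecreasing. Put $t_i=i+\nu_i$. Minimality gives
$$\ell(i,t_i)\ge(\beta-1)\nu_i+1,\qquad \ell(i,t_i-1)\le(\beta-1)(\nu_i-1).$$
By (16),
$$\chi(i,t_i)-\chi(i+1,t_i)\ge\beta N-2\Delta.$$

Set $t_{-1}=0$ and $t_{j-1}=r$. The intervals $(t_{i-1},t_i]$ partition the rounds. Applying (13) with index $i$ on the $i$-th interval gives
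$$\begin{aligned}
m&\ge\sum_{i=0}^{j-1}\big[\chi(i,t_i)-\chi(i,t_{i-1})\big]\\
&=d+\sum_{i=0}^{j-2}\big[\chi(i,t_i)-\chi(i+1,t_i)\big]\\
&\ge\kappa N-R^2-2(j-1)\Delta\\
&>\kappa N-8jR\sqrt{\kappa N}.
\end{aligned}$$
This contradicts the hypothesis. ∎

## Appendix F: Proof of Theorems 1 and 2

The output $\Theta_0$ has error at most $2\delta$. All other upper bounds follow from Proposition 3, leaving any surplus rounds and channel uses idle.

For the lower bounds, let a protocol have error $e$. Compare the input in which all devices hold $\Theta_0$ with the one in which device 1 instead holds $\Theta_0+\delta e_1e_1^T$. Both means have rank $R$, so the two targets are at distance $\delta/K$.

By the chain rule and the peak constraint, the two laws of $(\omega,y)$ have Kullback–Leibler divergence at most $2Pm$. The Bretagnolle–Huber inequality [20, Lemma 2.6] states that two laws with divergence $D$ satisfy $\int\min(d\mathbb P_0,d\mathbb P_1)\ge\frac12\exp(-D)$. Every output is at distance at least $\delta/(2K)$ from one of the targets. Therefore
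$$e\ge c\,\delta/K. \tag{18}$$
This proves the lower bound in part 3 of Theorem 1. It also proves every stated lower bound when $K<K_0$.

For $K\ge K_0$, Lemmas 1 and 3 give
$$2e/\delta+C/K\ge c\,\epsilon^i,$$
where $i=0$, $r$ or $j-1$ in the three cases of Lemma 3. By (18), the left side is at most $Ce/\delta$. Hence $e\ge c\,\delta^{2i+1}$, and combining this with (18) completes the proof. ∎
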